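# The Price of Acting on Private Demographic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who knows each person's group can make any score satisfy demographic parity, at a cost given by a Wasserstein barycenter. We ask what this repair costs when, at decision time, the group is known only through one $\epsilon$-locally private report. We show that *exact* parity costs at most a fixed multiple of the barycenter cost, whatever the score distributions and their dimension. Without a report, no such multiple exists. For $\epsilon\le1$, the best multiple is $\Theta(1/(p_{\min}\epsilon))$ under absolute distortion and $\Theta(1/(p_{\min}\epsilon^2))$ under squared distortion, where $p_{\min}$ is the mass of the smallest group. One unary report attains both rates for every downstream task. Randomized response on $k$ groups is worse by factors of order $k$ and $k^2$.

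## 1 Introduction

Standard methods for correcting a discriminatory predictor use the protected attribute twice. They use it in training to measure the disparity, and again at decision time to choose whose prediction to change. The second use is the more intrusive, since it concerns every applicant and not only a sample.

Mozannar, Ohannessian and Srebro [MOS20] proposed that individuals release only a locally private version $Z$ of their attribute $A$. An unusual feature of their method is that the final predictor *acts* on $Z$ in order to be fair with respect to $A$. Consider a lender who does this with a credit score. At high privacy a report is barely better than a random guess, so almost any adjustment meant for one group also lands on the others. If the score is cheap to repair given $A$, is it still cheap to repair given $Z$? And which report should applicants release?

We answer both questions for demographic parity. We call the worst-case ratio of the two repair costs the *price* of the report. Our contributions are:

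- We prove lower bounds on the price of any report, and compute the price exactly for two groups under absolute distortion. (Section 4)
- We prove matching upper bounds for any number of groups, with no smoothness, overlap or dimension assumption on the scores. This is our main result. (Section 5)
- We find the price when attributes are missing instead of privatized, show that optimal reports for squared distortion need $\Omega(k)$ bits, and show that no finite price exists for equalized odds. (Section 6)

These results also show that a report can be optimal for estimation and still be far from optimal for acting.

## 2 Related Work

When $A$ is available at decision time, the cheapest way to reach demographic parity is to transport every group to a Wasserstein barycenter [CDHOP20, LLR20, XYZ23]. When it is not, Divol and Gaucher [DG24] characterize the optimal fair regressor for two groups by another transport problem, and Hou and Zhang [HZ24] quantify the statistical cost of blindness in classification. Generali Lince et al. [GDFGL26] observe that a noisy attribute can be treated as one more feature in the formulation of [DG24]. They also show that plugging an estimated attribute into the aware solution does not give parity. These works do not bound the cost with a noisy attribute by the cost with the true one, and we know of no earlier multiplicative bound of this kind, even for two groups on the real line.

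The closest setting is that of [MOS20], from which we take the model and the idea of deriving a predictor from $(\hat Y,Z)$. Their guarantees concern binary predictors under equalized odds. They bound the cost of the correction using a lemma of [WGOS17] about predictors derived from $(\hat Y,A)$, and Example 1 shows that this lemma does not transfer to $Z$. Lamy et al. [LZMV19] use noisy attributes only in training. Xian et al. [XLKZ24] make barycenter post-processing centrally private, but use the true $A$ at decision time. Ghoukasian and Asoodeh [GA25] optimize local mechanisms for a different objective, the unfairness of the released data.

Our proof borrows two classical devices. Averaging a minimizer over random weights and integrating by parts is the argument behind the Lipschitz property of the Steiner point [Sch14] and the analysis of perturbed leaders [ALST14]. Smoothing a value function by a quadratic penalty is in the spirit of [LL86].

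## 3 Problem Formulation

The protected attribute $A$ takes values in $\{0,\dots,k-1\}$, where $k\ge2$. Write $p_a=\mathbb P(A=a)>0$, and label the groups so that $p_0=p_{\min}$. A base predictor $\hat Y=h(X)$ of a target $Y$ has law $\mu_a$ in group $a$. Replacing it by $\tilde Y$ causes distortion $\mathbb E\,d(\hat Y,\tilde Y)^r$. We treat two cases:

- $r=1$: predictions lie in any Polish metric space. This includes class labels, where distortion is the probability of changing the label.
- $r=2$: predictions lie in a Euclidean space of any dimension.

All laws have finite $r$-th moments, and $W_r$ denotes the Wasserstein distance.

Each person releases a finite-valued report $Z\sim Q(\cdot|A)$, independent of $(X,Y)$ given $A$. The mechanism is *$\epsilon$-private* if $Q(z|a)\le e^\epsilon Q(z|a')$ for all $z,a,a'$. Two such mechanisms will matter. *Randomized response*, used in [MOS20], is
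$$Q_{\rm RR}(z|a)=t_{\rm RR}\mathbf 1\{z=a\}+\frac{1-t_{\rm RR}}k,\qquad t_{\rm RR}=\frac{e^\epsilon-1}{e^\epsilon+k-1}.$$
The *unary report*, a member of the unary encoding family [WBLJ17], is
$$Q_{\rm U}(z|a)=2^{-k}\big(1+\tanh(\epsilon/2)\,z_a\big),\qquad z\in\{-1,1\}^k.$$

**Definition 1 (Repair cost).** A predictor is *derived* if it is a randomized function of $(\hat Y,Z)$. Let
$$\mathrm{cost}_r(Q)=\inf\{\mathbb E\,d(\hat Y,\tilde Y)^r:\ \tilde Y\text{ is derived and independent of }A\}.$$
With $Z=A$, this is the barycenter cost $\mathrm{cost}^*_r=\inf_\nu\sum_ap_aW_r^r(\mu_a,\nu)$.

**Definition 2 (Price).** For fixed group proportions, $\mathrm{Price}_r(Q)$ is the least $\Lambda$ such that $\mathrm{cost}_r(Q)\le\Lambda\,\mathrm{cost}_r^*$ for all prediction spaces and all $(\mu_a)$.

For class labels, the distortion bounds the increase in error. For regression with $\hat Y=\mathbb E[Y|X]=\mathbb E[Y|X,A]$, the squared distortion equals the excess risk.

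## 4 Limits of Acting on a Noisy Attribute

We first show that replacing $A$ by $Z$ is not free, even with unlimited data. For equalized odds, [WGOS17] prove that a binary $\hat Y$ can be repaired using $A$ with error at most $\mathrm{err}(\hat Y)+\mathrm{disc}(\hat Y)$. Here disc is the largest gap between groups in true or false positive rates. The proof of Theorem 1 in [MOS20] applies this inequality to predictors that use $Z$, where it can fail.

**Example 1.** Let $A,Y$ be independent fair bits and let $\epsilon<1$. Let $\hat Y=Y$, except that positives in group 1 are labeled 0 with probability $\epsilon$. Then $\mathrm{err}(\hat Y)+\mathrm{disc}(\hat Y)=5\epsilon/4$. Yet for any $\epsilon$-private report, every derived predictor with equalized odds has error at least $1/4$ (Appendix A.1).

We now return to demographic parity. The obstacle is that a derived predictor treats any two people with the same score almost alike.

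**Proposition 1.** *Suppose that $\mathrm{TV}(Q(\cdot|a),Q(\cdot|a'))\le t$ for all $a,a'$, where $0<t\le1/2$. Then, for an absolute constant $c>0$,*
$$\mathrm{Price}_1(Q)\ge\frac1{36\,p_{\min}t},\qquad \mathrm{Price}_2(Q)\ge\frac1{36\,p_{\min}(e^{36t^2}-1)}\ge\frac c{p_{\min}t^2}.$$

The hard instances are binary labels and unit-variance Gaussians. In both we may take $X=\hat Y$, so access to the features does not help. The proof also allows $Q$ to depend on $X$ and on the instance. Taking $Z$ constant and $t\to0$ shows that repair without a report has infinite price.

In the simplest case the price can be found exactly.

**Proposition 2.** *For $k=2$ and every $\epsilon>0$,*
$$\mathrm{Price}_1(Q_{\rm RR})=1+\frac1{p_{\min}(e^\epsilon-1)},$$
*and no $\epsilon$-private mechanism has a smaller price.*

*Proof sketch.* Consult the report only at scores where $1<\mu_0/\mu_1<e^\epsilon$. Any resulting cell that over-represents group 0 then does so by a factor of at least $e^\epsilon$. Transporting these cells onto the others therefore moves few people per unit of disparity removed. Details are in Appendix A.1. ∎

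This construction needs a one-dimensional notion of over-representation, and it needs $W_1$ to depend only on $\mu_0-\mu_1$. More groups or squared distortion require a different argument.

## 5 Repairing Predictors with a Private Report

Applying the barycenter maps to $Z$ leaves a disparity, and inverting the channel to cancel it can produce negative probabilities. We instead analyze the optimal derived predictor through its dual, in two steps. The first converts the report into one with a smooth density. The second uses that smoothness to answer every choice of Lagrange multipliers.

### 5.1 Step 1: Smoothing the Report

Let $\rho(y)=\frac{15}{16}(1-y^2)^2$ on $(-1,1)$. The *smooth report of strength $\tau$* is a vector $\zeta\in(-1,1)^k$ whose density given $A=a$ is
$$(1+\tau\zeta_a)\prod_{a'}\rho(\zeta_{a'}).$$
We say that $Q$ *has strength $\tau$* if such a $\zeta$ can be generated from $Z$ alone.

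**Lemma 1.** *$Q_{\rm RR}$ has strength $t_{\rm RR}/2$, and $Q_{\rm U}$ has strength $\tanh(\epsilon/2)$.*

We write $\mathbb E_\rho$ for expectation over $\zeta\sim\rho^{\otimes k}$, and set
$$w_a=1+\tau\zeta_a,\qquad \bar w=\sum_ap_aw_a.$$
Conditioning on $A=a$ amounts to weighting $\mathbb E_\rho$ by $w_a$.

### 5.2 Step 2: Answering the Auditor

Fix a target law $\nu$. Assume for now that $\nu$ and the $\mu_a$ have finite supports, and let $\mathcal V$ be the support of $\nu$. A derived predictor with values in $\mathcal V$ is a kernel $K(v|x,z)$, where $x$ is the base score. The best one solves the linear program
$$\min_K\ \mathbb E\,d(\hat Y,\tilde Y)^r\quad\text{s.t.}\quad\mathbb P(\tilde Y=v|A=a)=\mathbb P(\tilde Y=v|A=0)\quad\forall v,a.\tag{1}$$
Constant predictors are feasible. By duality, the value of (1) is $\sup_f\min_KL(K,f)$. Here the auditor chooses functions $f_a:\mathcal V\to\mathbb R$ with $\sum_af_a=0$, and
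$$L(K,f)=\sum_a\mathbb E\big[p_a\,d(\hat Y,\tilde Y)^r+f_a(\tilde Y)\,\big|\,A=a\big].$$

It suffices to give a good response to each $f$. For a distribution $\kappa$ on $\mathcal V$, define the bias $b(x,\kappa)=x-m(\kappa)$ if $r=2$, where $m(\kappa)$ is the mean of $\kappa$. If $r=1$, set $b=0$. Let
$$c_a(x,\kappa)=\int\big(p_a\,d(x,v)^r+f_a(v)\big)\,d\kappa(v)+p_a|b(x,\kappa)|^2,$$
$$\Phi(x,\zeta)=\min_\kappa\sum_aw_a\,c_a(x,\kappa).$$
The objective is continuous and $\kappa$ ranges over a compact simplex, so there is a measurable minimizer $\kappa_{x,\zeta}$. Write $b_x=b(x,\kappa_{x,\zeta})$.

Our response $K_f$ generates $\zeta$ from $Z$ and then draws $\tilde Y\sim\kappa_{\hat Y,\zeta}$. With $\varphi_a(x)=\mathbb E_\rho[w_a\,c_a(x,\kappa_{x,\zeta})]$, its value is
$$L(K_f,f)=\sum_a\int\Big(\varphi_a(x)-p_a\mathbb E_\rho\big[w_a|b_x|^2\big]\Big)\,d\mu_a(x).\tag{2}$$

The multipliers may be arbitrarily large and irregular. The next two lemmas control $\varphi_a$ with constants that do not depend on them.

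**Lemma 2.** *For every $u\in\mathcal V$, we have $\sum_a\varphi_a(u)\le0$. Moreover, there are functions $s_a$ of $\zeta_a$, with mean zero and variance $J=10/\tau^2+5$ under $\rho$, such that $\varphi_a(x)=\mathbb E_\rho[\Phi(x,\zeta)s_a]$ for all $x$.*

**Lemma 3.** *Fix $\zeta$ and two scores $x,u$. If $r=1$, then $|\Phi(x,\zeta)-\Phi(u,\zeta)|\le\bar w\,d(x,u)$. If $r=2$, then $|b_x-b_u|\le|x-u|$ and*
$$\big|\Phi(x,\zeta)-\Phi(u,\zeta)-4\bar w\langle b_u,x-u\rangle\big|\le2\bar w|x-u|^2.$$

We can now state the main result, which does not assume finite supports.

**Theorem 1.** *Let $Q$ have strength $\tau\in(0,1/2]$, and let $r\in\{1,2\}$. For all laws $(\mu_a)$ and $\nu$,*
$$\mathrm{cost}_r(Q)\le\Big(\frac9\tau\Big)^r\sum_aW_r^r(\mu_a,\nu).$$
*In particular, $\mathrm{Price}_r(Q)\le(9/\tau)^r/p_{\min}$.*

*Proof sketch.* Couple a point $u\sim\nu$ optimally with a point $x_a\sim\mu_a$ from each group. The functions $\varphi_a$ have nonpositive sum at $u$, so we only pay for moving from $u$ to the $x_a$. For $r=1$, each $\varphi_a$ is $O(1/\tau)$-Lipschitz. For $r=2$, there is a first-order term involving $\sum_as_a(x_a-u)$. Independence of the $s_a$ bounds this sum without a factor of $k$, and the negative bias term in (2) absorbs it. Appendix A.2 has the full proof. ∎

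### 5.3 Comparison of Mechanisms

**Theorem 2.** *For $r\in\{1,2\}$, $\epsilon\le1$ and all group proportions,*
$$\inf_{Q\ \epsilon\text{-private}}\mathrm{Price}_r(Q)\asymp\mathrm{Price}_r(Q_{\rm U})\asymp\frac1{p_{\min}\epsilon^r},\qquad \mathrm{Price}_r(Q_{\rm RR})\asymp\frac{k^r}{p_{\min}\epsilon^r},$$
*where $\asymp$ hides absolute constants.*

*Proof.* The upper bounds follow from Lemma 1 and Theorem 1, since $\tanh(\epsilon/2)\asymp\epsilon$ and $t_{\rm RR}\asymp\epsilon/k$ are both at most $1/2$.

For the lower bounds, suppose that an event has probabilities $q\ge q'$ under two rows of an $\epsilon$-private mechanism. Adding $q\le e^\epsilon q'$ and $1-q'\le e^\epsilon(1-q)$ gives $q-q'\le\tanh(\epsilon/2)$. The rows of $Q_{\rm RR}$ are at total variation distance $t_{\rm RR}$. Apply Proposition 1 in each case. ∎

The unary report depends on neither the task nor the group proportions. In the worst case, it is nevertheless within a constant factor of mechanisms designed with full knowledge of both. For $k$ equal groups and squared distortion, its price is of order $k/\epsilon^2$, against $k^3/\epsilon^2$ for randomized response.

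## 6 Discussion and Extensions

**Missing attributes.** Suppose that each person discloses $A$ with probability $\beta\le1/2$ and is otherwise silent. Replacing silence by a uniformly random group gives randomized response with $t_{\rm RR}=\beta$. Theorem 1 and Proposition 1 then give a price of $\Theta(1/(p_{\min}\beta^r))$. For worst-case repair, an optimal $\epsilon$-private report from everyone is thus worth the true attribute from a fraction of order $\epsilon$.

The upper bound extends to any known disclosure probability $\beta(X,A)\ge\beta$. One simply keeps each disclosure with probability $\beta/\beta(X,A)$.

**Estimating versus acting.** Hadamard response has $O(k)$ outputs and is order-optimal for estimating the distribution of $A$ [ASZ19]. Reports this short cannot be optimal for repair.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. Let the groups have equal mass, let $\epsilon\le1$, and let $Q$ be $\epsilon$-private with $M$ outputs, where $\log(2kM)\le ck$. Then*
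$$\mathrm{Price}_2(Q)\ge\frac{c\,k^2}{\epsilon^2\log(2kM)}.$$

Hadamard response therefore loses a factor $\Omega(k/\log k)$. Any report with order-optimal $\mathrm{Price}_2$ has $\Omega(k)$ bits, counting public randomness as part of the report.

**Equalized odds.** One might hope for the same theorem when $\tilde Y$ must be independent of $A$ given $Y$. This is impossible at every privacy level.

**Proposition 4.** *Let $r\in\{1,2\}$ and $\eta\in(0,1)$. There is a real score, with $A,Y$ independent fair bits, that can be repaired to equalized odds using $A$ with distortion at most $2\eta$. Every such repair derived from an $\epsilon$-private report has distortion at least $e^{-\epsilon}/16$.*

**Learning from samples.** Our results concern the population. The inputs of (1) can still be estimated without observing $A$, because $\mathbb E[\mathbf 1\{\hat Y=x\}\zeta_a]=\tau p_a\mu_a(x)/7$. If (1) is solved with estimates within $\delta$ of each $\mu_a$ in total variation, the true output laws of the groups are within $2\delta$ of one another. We make no claim of optimal sample complexity.

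## 7 Conclusion

One private report, however weak, ties the cost of exact demographic parity to the Wasserstein barycenter cost. For $\epsilon\le1$ we determined the best factor up to absolute constants, and showed that the unary report attains it while randomized response does not when there are many groups. The optimal factor for large $\epsilon$ remains open outside the case of Proposition 2.

## A Deferred Proofs

**Reduction to finite supports.** It suffices to prove the upper bounds for finitely supported laws. Let $q_n$ map a point to the nearest of the first $n$ terms of a dense sequence. By dominated convergence, $\int d(x,q_n(x))^r\to0$ under each $\mu_a$ and under $\nu$, so the quantized laws converge in $W_r$. A fair predictor derived from $(q_n(\hat Y),Z)$ is also derived from $(\hat Y,Z)$, and it is exactly fair. Minkowski's inequality then carries the bound on distortion to the limit.

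### A.1 Section 4

**Proof for Example 1.** Let $\tilde p_{y,a}=\mathbb P(\tilde Y=1|\hat Y=y,A=a)$. Let $F$ and $T$ be the common false and true positive rates of $\tilde Y$. Equalized odds gives
$$F=\tilde p_{0,0}=\tilde p_{0,1},\qquad T=\tilde p_{1,0}=(1-\epsilon)\tilde p_{1,1}+\epsilon F.$$
The error is $\mathcal E=(F+1-T)/2$, so
$$\tilde p_{1,1}-T=\frac\epsilon{1-\epsilon}(T-F)=\frac\epsilon{1-\epsilon}(1-2\mathcal E).$$
Privacy gives $1-\tilde p_{1,1}\ge e^{-\epsilon}(1-T)$, and hence $\tilde p_{1,1}-T\le\epsilon(1-T)\le2\epsilon\mathcal E$. Therefore $1-2\mathcal E\le2\mathcal E$. ∎

**Proof of Proposition 1.** Fix a fair derived predictor and a function $g$ with values in $[0,1]$. Let
$$G_a(x)=\sum_zQ(z|a)\,\mathbb E[g(\tilde Y)|\hat Y=x,Z=z].$$
Then $|G_a-G_0|\le t$ pointwise, and parity gives $\int G_a\,d\mu_a=\int G_0\,d\mu_0$. Hence
$$\int G_a\,d(\mu_0-\mu_a)=\int(G_a-G_0)\,d\mu_0\le t.\tag{3}$$

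*Case $r=1$.* On $\{0,1\}$, take $\mu_0=\mathrm{Bern}(\frac14+\frac{3t}2)$ and $\mu_a=\mathrm{Bern}(\frac14)$ for $a\ne0$. With $g(v)=v$, inequality (3) gives $G_a(1)-G_a(0)\le2/3$. The distortion in each group $a\neq0$ is therefore
$$\tfrac34G_a(0)+\tfrac14(1-G_a(1))\ge\tfrac1{12}.$$
These groups have total mass at least $1/2$, so $\mathrm{cost}_1(Q)\ge1/24$. Moving group 0 alone gives $\mathrm{cost}_1^*\le3tp_{\min}/2$.

*Case $r=2$.* Take $\mu_0=N(6t,1)$ and $\mu_a=N(0,1)$ for $a\ne0$. Let $g$ be the distribution function of $N(3t,1)$, which is $0.4$-Lipschitz. By concavity and $\mathrm{erf}(3/4)>0.7$,
$$\int g\,d(\mu_0-\mu_a)=\mathrm{erf}(3t/2)\ge1.4\,t.$$
Subtract (3), then use Cauchy–Schwarz with $\chi^2(\mu_0\|\mu_a)=e^{36t^2}-1$, followed by Jensen's inequality:
$$0.4\,t\le\int(g-G_a)\,d(\mu_0-\mu_a)\le0.4\sqrt{e^{36t^2}-1}\;\mathbb E\big[|\tilde Y-\hat Y|^2\,\big|\,A=a\big]^{1/2}.$$
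Thus $\mathrm{cost}_2(Q)\ge(1-p_{\min})t^2/(e^{36t^2}-1)$. The target $\nu=N(6tp_{\min},1)$ gives $\mathrm{cost}_2^*\le36t^2p_{\min}(1-p_{\min})$. Finally, $e^{36t^2}-1\le4e^9t^2$ for $t\le1/2$. ∎

**Proof of Proposition 2.** By the triangle inequality, $\mathrm{cost}_1^*=p_0W_1(\mu_0,\mu_1)$.

*Upper bound.* Assume finite supports and partition the pairs $(x,z)$ into cells. If $\mu_1(x)<\mu_0(x)<e^\epsilon\mu_1(x)$, then $(x,0)$ and $(x,1)$ are separate cells. Otherwise they form one cell.

Let $n_a(j)$ be the probability of cell $j$ in group $a$, and let $\sigma=n_0-n_1$. Splitting multiplies the ratio $\mu_0(x)/\mu_1(x)$ by $e^{\pm\epsilon}$. So every cell with $\sigma(j)>0$ has $n_0(j)\ge e^\epsilon n_1(j)$, and its total probability is
$$p_0\sigma(j)+n_1(j)\le\Big(p_0+\frac1{e^\epsilon-1}\Big)\sigma(j).\tag{4}$$

As in [DG24], we match the positive and negative parts of $\sigma$. Their images in the prediction space differ by $\mu_0-\mu_1$. By Kantorovich–Rubinstein duality, $W_1$ depends only on this difference, so they admit a coupling $\Gamma$ of cost $W_1(\mu_0,\mu_1)$.

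Send a member of a positive cell $j$ to the score of cell $j'$ with probability $\Gamma(j,j')/\sigma(j)$, and leave everyone else unchanged. Each negative cell receives an imbalance that exactly cancels its own, so parity holds. By (4), the distortion is at most $(p_0+\frac1{e^\epsilon-1})W_1(\mu_0,\mu_1)$.

*Lower bound.* Take $\mu_0=\mathrm{Bern}(\frac{1+\gamma}2)$ and $\mu_1=\mathrm{Bern}(\frac{1-\gamma}2)$. Let $u_a$ and $v_a$ be the masses that group $a$ moves from 1 to 0 and from 0 to 1. Parity says that $(u_0-u_1)+(v_1-v_0)=\gamma$. Privacy gives $u_1\ge qu_0$ and $v_0\ge qv_1$, where $q=e^{-\epsilon}\frac{1-\gamma}{1+\gamma}$. Hence
$$p_0u_0+p_1u_1=p_0(u_0-u_1)+u_1\ge\Big(p_0+\frac q{1-q}\Big)(u_0-u_1)_+.$$
Since $p_1\ge p_0$, the same bound holds for $p_0v_0+p_1v_1$ with $(v_1-v_0)_+$. The distortion is thus at least $(p_0+\frac q{1-q})\gamma$. Divide by $\mathrm{cost}_1^*=p_0\gamma$ and let $\gamma\to0$. ∎

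### A.2 Section 5

**Proof of Lemma 1.** We give densities relative to $\rho^{\otimes k}$.

For randomized response, write $t=t_{\rm RR}$ and $\bar\zeta=\frac1k\sum_a\zeta_a$. Given $Z=z$, draw $\zeta$ with density $1+\frac12(\zeta_z-(1-t)\bar\zeta)$. This is nonnegative and has mean one. Averaging it over $z\sim Q_{\rm RR}(\cdot|a)$ gives $1+\frac t2\zeta_a$.

For the unary report, use the density $\prod_{a'}(1+z_{a'}\zeta_{a'})$. Given $A=a$, the coordinates of $Z$ are independent, and all except $Z_a$ have mean zero. The average is therefore $1+\tanh(\epsilon/2)\zeta_a$. ∎

**Proof of Lemma 2.** For $u\in\mathcal V$, the point mass at $u$ is an admissible $\kappa$, so $\Phi(u,\zeta)\le\sum_aw_af_a(u)$. Since $\mathbb E_\rho w_a=1$,
$$\sum_a\varphi_a(u)=\mathbb E_\rho\Phi(u,\zeta)\le\sum_af_a(u)=0.$$

For fixed $x$, the function $\Phi(x,\cdot)$ is a minimum of affine functions with bounded slopes. It is therefore Lipschitz, and $\partial_{\zeta_a}\Phi=\tau c_a(x,\kappa_{x,\zeta})$ almost everywhere. Thus $\varphi_a(x)=\tau^{-1}\mathbb E_\rho[(1+\tau\zeta_a)\partial_{\zeta_a}\Phi]$.

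Integrate by parts in $\zeta_a$. There is no boundary term, because $\rho(\pm1)=0$. We obtain $\varphi_a(x)=\mathbb E_\rho[\Phi s_a]$, where
$$s_a=\frac{\psi(\zeta_a)}\tau+\zeta_a\psi(\zeta_a)-1,\qquad\psi(y)=-\frac{\rho'(y)}{\rho(y)}=\frac{4y}{1-y^2}.$$
For $y\sim\rho$, direct integration gives $\mathbb E\psi=0$, $\mathbb E[y\psi]=1$, $\mathbb E\psi^2=10$ and $\mathbb E[y^2\psi^2]=6$. Since $\psi$ is odd and $y\psi-1$ is even, $s_a$ has mean zero and variance $10/\tau^2+5$. ∎

**Proof of Lemma 3.** Suppress $\zeta$ and let $H(x,\kappa)=\sum_aw_ac_a(x,\kappa)$. If $r=1$, each $H(\cdot,\kappa)$ is $\bar w$-Lipschitz, and so is their minimum.

If $r=2$, then
$$H(x,\kappa)=\bar w\big(2|x|^2-4\langle x,m(\kappa)\rangle+|m(\kappa)|^2\big)+\ell(\kappa),$$
where $\ell$ is linear and does not depend on $x$. First-order optimality of $\kappa_x$ gives
$$H(x,\kappa)\ge\Phi(x)+\bar w\,|m(\kappa)-m(\kappa_x)|^2.\tag{5}$$
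With $\Delta=x-u$, we also have
$$H(x,\kappa)-H(u,\kappa)=\bar w\big(4\langle u-m(\kappa),\Delta\rangle+2|\Delta|^2\big).\tag{6}$$

Let $\delta=m(\kappa_x)-m(\kappa_u)$ and $D=(\Phi(x)-\Phi(u))/\bar w-4\langle b_u,\Delta\rangle$. Apply (5) at $(u,\kappa_x)$ and at $(x,\kappa_u)$, using (6) each time. This yields
$$|\delta|^2-4\langle\delta,\Delta\rangle+2|\Delta|^2\ \le\ D\ \le\ 2|\Delta|^2-|\delta|^2.$$
The left side equals $|\delta-2\Delta|^2-2|\Delta|^2$, so $|D|\le2|\Delta|^2$. Comparing the two sides gives $|\delta|^2\le2\langle\delta,\Delta\rangle$, which is equivalent to $|\Delta-\delta|\le|\Delta|$. Finally, $b_x-b_u=\Delta-\delta$. ∎

**Proof of Theorem 1.** Assume finite supports and fix $f$. For $u\in\mathcal V$ and arbitrary scores $x_0,\dots,x_{k-1}$, set
$$S=\sum_ad(x_a,u)^r,\qquad B=\Big(\sum_ap_a\mathbb E_\rho\big[w_a|b_{x_a}|^2\big]\Big)^{1/2}.$$
We claim that
$$\sum_a\varphi_a(x_a)-B^2\le(9/\tau)^rS.\tag{7}$$
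Since $\tau\le1/2$, we have $\bar w\le3/2$ and $J\le11.25/\tau^2$. Lemma 2 gives
$$\sum_a\varphi_a(x_a)\le\sum_a\mathbb E_\rho\big[(\Phi(x_a,\zeta)-\Phi(u,\zeta))\,s_a\big].\tag{8}$$

If $r=1$, Lemma 3 bounds the right side by $\frac32\sqrt J\,S\le9S/\tau$, which proves (7).

If $r=2$, Lemma 3 bounds it by
$$4\,\mathbb E_\rho\Big\langle\bar w\,b_u,\ \sum_as_a(x_a-u)\Big\rangle+3\sqrt J\,S.$$
The $s_a$ are independent and centered, so $\mathbb E_\rho|\sum_as_a(x_a-u)|^2=JS$. By Cauchy–Schwarz and $\bar w\le3/2$, the first term is at most $\sqrt{24JS}\;\mathbb E_\rho[\bar w|b_u|^2]^{1/2}$.

Next, $|b_u|\le|b_{x_a}|+|x_a-u|$ by Lemma 3. Apply Minkowski's inequality under the probability measure $p_aw_a\,\rho^{\otimes k}(d\zeta)$ on pairs $(a,\zeta)$:
$$\mathbb E_\rho\big[\bar w|b_u|^2\big]^{1/2}\le B+\Big(\sum_ap_a|x_a-u|^2\Big)^{1/2}\le B+\sqrt S.$$
Substituting into (8) and maximizing over $B$ gives
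$$\sum_a\varphi_a(x_a)-B^2\le\sqrt{24JS}\,B-B^2+(\sqrt{24}+3)\sqrt J\,S\le(6J+8\sqrt J)\,S.$$
Here $6J\le67.5/\tau^2$ and $8\sqrt J\le27/\tau\le13.5/\tau^2$, which proves (7).

Now draw $u\sim\nu$. Given $u$, draw each $x_a$ according to an optimal coupling of $\nu$ and $\mu_a$. By (2), the expectation of (7) reads
$$L(K_f,f)\le(9/\tau)^r\sum_aW_r^r(\mu_a,\nu).$$
This holds for every $f$, so it bounds the value of (1), and hence $\mathrm{cost}_r(Q)$. The bound on the price follows by using $p_a\ge p_{\min}$ and taking the infimum over $\nu$. ∎

### A.3 Section 6

**Proof of Proposition 3.** Let $\bar Q=\frac1k\sum_aQ(\cdot|a)$ and write $Q(z|a)=(1+\xi_a(z))\bar Q(z)$. Then $\sum_a\xi_a=0$ and $|\xi_a|\le e^\epsilon-1\le2\epsilon$. Set
$$\theta=\epsilon\sqrt{8k\log(2kM)},\qquad\alpha=6\theta/k.$$
For $c$ small enough, the hypothesis ensures that $\alpha\le1/2$ and $\sqrt2\le\sqrt k/36$.

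Let $\mu_a$ have density $1+\alpha x_a$ relative to the uniform law on $[-1,1]^k$. Replacing the coordinate $x_a$ by $x_a+\alpha(x_a^2-1)/2$ transports $\mu_a$ to the uniform law. Hence $\mathrm{cost}_2^*\le\alpha^2/4$.

Fix a fair derived predictor with finite distortion. Let $\mathbb E_\circ$ denote expectation when $\hat Y$ is uniform, $Z\sim\bar Q$ is independent of it, and $\tilde Y$ is drawn from the same kernel. Put $D=\mathbb E_\circ|\tilde Y-\hat Y|^2$. The law in group $a$ has density $(1+\alpha\hat Y_a)(1+\xi_a(Z))$ relative to this one. The average of these densities is at least $1-\alpha$, so the true distortion is at least $D/2$.

Let $g$ be the Euclidean projection onto the closed convex set
$$\mathcal K=\Big\{y:\ \sum_ay_a=0,\ \ |\langle y,\xi(z)\rangle|\le\theta\text{ for all }z\Big\}.$$
By Hoeffding's inequality and a union bound, with probability at least $1-1/k$ a uniform $\hat Y$ lands in $\mathcal K$ once its coordinate average is subtracted. The subtracted vector has mean squared norm $1/3$. Also $0\in\mathcal K$ and $|\hat Y|^2\le k$. Hence $\mathbb E_\circ|g(\hat Y)-\hat Y|^2\le2$. Since $g$ is 1-Lipschitz,
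$$\big(\mathbb E_\circ|g(\tilde Y)-\hat Y|^2\big)^{1/2}\le\sqrt D+\sqrt2.$$

Parity and $\sum_ag_a=0$ give
$$0=\sum_a\mathbb E[g_a(\tilde Y)|A=a]=\mathbb E_\circ\langle g(\tilde Y),\xi\rangle+\alpha\,\mathbb E_\circ\sum_ag_a(\tilde Y)\hat Y_a(1+\xi_a).$$
The first term on the right is at least $-\theta$. For the second, $\mathbb E_\circ\sum_a\hat Y_a^2(1+\xi_a)=k/3$, and the vector $(\hat Y_a(1+\xi_a))_a$ has norm at most $3\sqrt k$. Therefore
$$\frac k6=\frac\theta\alpha\ge\frac k3-3\sqrt k\,(\sqrt D+\sqrt2).$$
It follows that $\sqrt D\ge\sqrt k/36$. The price is at least $2D/\alpha^2=\Omega\big(k^2/(\epsilon^2\log(2kM))\big)$. ∎

**Proof of Proposition 4.** Let $\omega_0=\frac12(\delta_0+\delta_{1+\eta})$ and $\omega_1=\frac12(\delta_\eta+\delta_1)$. Give the score the following conditional laws.

| | $A=0$ | $A=1$ |
|---|---|---|
| $Y=0$ | $\omega_0$ | $\omega_1$ |
| $Y=1$ | $(1-\eta)\omega_0+\eta\delta_1$ | $(1-\eta)\omega_1+\eta\delta_0$ |

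With access to $A$, send the score $\eta$ to 0, send $1+\eta$ to 1, and send members of group 1 whose original score is 0 to 1. This gives equalized odds with distortion at most $2\eta$.

For a derived predictor, let $\lambda_a(x)$ be the law of $\tilde Y$ given $\hat Y=x$ and $A=a$. It does not depend on $Y$. The constraint at $Y=0$ says that $\int\lambda_0\,d\omega_0=\int\lambda_1\,d\omega_1$. The constraint at $Y=1$ then forces $\lambda_0(1)=\lambda_1(0)=:\lambda$.

Privacy gives $\lambda_0(0)\ge e^{-\epsilon}\lambda$ and $\lambda_1(1)\ge e^{-\epsilon}\lambda$. The events $\{A=0,\hat Y=0\}$ and $\{A=1,\hat Y=1\}$ each have probability at least $1/8$. The distortion is therefore at least
$$\frac{e^{-\epsilon}}8\int\big(|v|^r+|1-v|^r\big)\,d\lambda(v)\ge\frac{e^{-\epsilon}}{16}.\qquad∎$$
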